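# Local versus global smoothness in adaptive inference for random coefficient regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear random coefficient model with a design density of order $|x|^{-\beta-2}$, $\beta>1$, Holzmann and Meister found the minimax rate for estimating the coefficient density at a point near which it is Hölder smooth. We ask whether smoothness far from that point is of any use. It does not change the minimax rate, but it decides what can be achieved when the degree of smoothness is unknown. Under local smoothness, adaptive estimation costs a logarithmic factor, whose exact power we find, and honest confidence intervals cannot adapt. Under global smoothness, one data-driven estimator attains the pointwise minimax rate without any logarithmic factor, even in the supremum norm over the whole plane. Honest confidence bands then adapt by a power of the sample size, with no self-similarity or shape restriction. We determine the optimal exponent of their width, which has an elbow.

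## 1. Introduction

Let $(X_j,Y_j)$, $j=1,\dots,n$, be i.i.d. observations from the random coefficient model
$$Y_j=A_{0,j}+A_{1,j}X_j. \tag{1.1}$$
The vector $A_j=(A_{0,j},A_{1,j})$ is not observed, is independent of $X_j$, and has a Lebesgue density $f$ on $\mathbb R^2$. We study estimators and confidence sets for $f$ when its smoothness is unknown.

Nonparametric work on (1.1) goes back to [3] and [2]. Rates of convergence are obtained in [14] for regressors with Cauchy-type tails and in [11] for regressors of limited variation. Multiscale tests for features of $f$ are developed in [10], and confidence regions for the related Radon transform model in [4]. Our starting point is the paper of Holzmann and Meister [16], and we work under their condition on the design.

**Assumption 1** (Design density). For some $\beta>1$ and $C_X>c_X>0$, the density of the $X_j$ satisfies
$$c_X(1+|x|)^{-\beta-2}\le f_X(x)\le C_X(1+|x|)^{-\beta-2},\qquad x\in\mathbb R .$$

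They consider densities that are $\alpha$-Hölder near a point $a$ and satisfy a global condition on the Fourier transform. They prove that the minimax squared risk at $a$ has order $n^{-2r(\alpha)}$, where
$$r(\alpha)=\frac{\alpha}{(\alpha+2)(\beta+1)} .$$
They also give two upper bounds with logarithmic factors: $(\log n/n)^{2r(\alpha)}$ for the uniform risk on a compact rectangle, and $n^{-2r(\alpha)}(\log n)^{\alpha/(\alpha+2)}$ for the pointwise risk when $\alpha$ and $\beta$ are unknown. To our knowledge neither bound has been improved or shown to be sharp.

Classical theory suggests that such losses are unavoidable. Pointwise adaptation over Hölder classes usually costs a logarithm [17, 5]. In density estimation, an interval that is honest over a Hölder class cannot have a faster maximal expected length over a smoother subclass [18]. Adaptive bands are therefore built by removing functions from the model [12, 15] or by imposing a shape constraint [9]. For Gaussian white noise, Cai and Low [6, 7] characterize the exceptions, such as monotone functions, through a between-class modulus of continuity. In the classical negative results it makes no difference whether smoothness is assumed near $a$ or everywhere.

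We show that in model (1.1) it does make a difference. For $s<\alpha$, the optimal orders are as follows.

| | $\alpha$-smooth near $a$ | $\alpha$-smooth on $\mathbb R^2$ |
|---|---|---|
| Error at $a$, $\alpha$ known | $n^{-r(\alpha)}$ | $n^{-r(\alpha)}$ |
| Error at $a$, $\alpha$ unknown | $(\log n/n)^{r(\alpha)}$ | $n^{-r(\alpha)}$ |
| Length of an interval that is honest for smoothness $s$ | $n^{-r(s)}$ | $n^{-r(s,\alpha)}$ |

The first two rows are sharp up to constants, and the last is sharp up to a factor $n^{o(1)}$. The right column also holds in the supremum norm over $\mathbb R^2$. The new exponent is given by
$$\frac1{r(s,\alpha)}=\frac1{r(\alpha)}+\Gamma\Big(\frac1s-\frac1\alpha\Big),\qquad \Gamma=\beta+1+\max\Big\{\frac{\alpha+3}{\alpha+2},\ \frac{\beta+1}{\alpha+1}\Big\}. \tag{1.2}$$
Full adaptation would correspond to $\Gamma=0$ and no adaptation to $\Gamma=2(\beta+1)$. Hence $r(s)<r(s,\alpha)<r(\alpha)$.

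The explanation lies in the least favourable densities of [16]. They are needles: a fixed share of the population has nearly the same slope and widely dispersed intercepts. Only the few largest $|X_j|$ reveal the fine structure of a needle. A density that is smooth near $a$ may still contain a thin needle pointing at $a$, interrupted in a neighbourhood of that point. A globally smooth density cannot, and non-negativity prevents a rough competitor from hiding one. (For a different use of non-negativity in adaptive density estimation, see [20].)

Section 2 defines the estimator, and Section 3 contains the risk bounds. Confidence bands are treated in Section 4. All proofs are in Section 5.

We write $A=(A_0,A_1)$ for a generic coefficient vector, $\|\cdot\|_p$ for the $L^p(\mathbb P)$-norm, $|I|$ for the length of an interval, and $\phi^{ft}(\xi)=\int e^{-i\xi\cdot b}\phi(b)\,db$. For kernels on $\mathbb R$ we put $k_h=h^{-1}k(\cdot/h)$ and $(k\otimes l)(b)=k(b_0)l(b_1)$. Constants $c,C>0$ may change from line to line and never depend on $n$, $f$ or $a$. Probability spaces are complete, so that the suprema below are measurable.

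## 2. The estimator

Put $Z_j=\arctan X_j$, $U_j=Y_j\cos Z_j$ and $e_z=(\cos z,\sin z)$. The $j$th observation tells us that $A_j$ lies on the line
$$\ell_j=\{b\in\mathbb R^2: b\cdot e_{Z_j}=U_j\}.$$
We regard the $Z_j$ as points of the circle $\mathbb T=\mathbb R/\pi\mathbb Z$. They divide it into $n$ half-open arcs $[Z_j,Z_j+\Delta_j)$, which we call *gaps*.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ on $[-1/2,1/2]$. Let
$$K(u)=\frac1{(2\pi)^2}\int\chi(t)\,|t|\,e^{itu}\,dt,\qquad c_K=\int_0^\infty|K'(u)|\,du .$$
The second derivative of $t|t|\chi(t)$ has bounded variation, so $|K'(u)|\le C(1+|u|)^{-3}$. Also $|K|\le c_K$. For $h>0$ define
$$\hat f_h(a)=\frac1{h^2}\sum_{j=1}^n\Delta_j\,K\big(\operatorname{dist}(a,\ell_j)/h\big),\qquad \operatorname{dist}(a,\ell_j)=|U_j-a\cdot e_{Z_j}| .$$
This is the Priestley–Chao type estimator of [16], taken on the circle and without its cut-off parameter. It estimates
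$$\tilde f_h(a)=\frac1{h^2}\int_{\mathbb T}\mathbb E\,K\big((A-a)\cdot e_z/h\big)\,dz=\int f(a-hb)\,\tilde K(b)\,db .$$
Here $\tilde K$ is the Schwartz function with $\tilde K^{ft}(\xi)=\chi(|\xi|)$, and the second equality is Fourier inversion in polar coordinates.

We choose $h$ from $\mathcal G=\{2^{-i}:i\in\mathbb N_0,\ 2^i\le n\}$ by a rule of Goldenshluger–Lepski type [13]. Given a threshold $\Theta>0$, set
$$V(h)=c_K\Theta h^{-2},\qquad B(a,h)=\max_{h'\in\mathcal G,\,h'\le h}\big(|\hat f_h(a)-\hat f_{h'}(a)|-2V(h')\big)_+ .$$
Let $\hat h(a)$ be the largest minimizer of $B(a,h)+2V(h)$ over $\mathcal G$, and put $\hat f(a;\Theta)=\hat f_{\hat h(a)}(a)$. Our thresholds are multiples of
$$\Lambda=\Big(\sum_{j=1}^n\Delta_j^2\Big)^{1/2}\quad\text{and}\quad \Lambda^*=\min_{J\subset\{1,\dots,n\}}\Big\{\sum_{j\in J}\Delta_j+\Big(\log n\sum_{j\notin J}\Delta_j^2\Big)^{1/2}\Big\}.$$
The splitting in $\Lambda^*$ is borrowed from the theory of Rademacher sums [19]. Both quantities are computed from the design points alone.

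## 3. Upper and lower risk bounds

**Definition.** For $a\in\mathbb R^2$ and $\alpha,L>0$, the *local class* $\mathcal F(a,\alpha,L)$ consists of all probability densities $f\le L$ on $\mathbb R^2$ for which some polynomial $P$ of degree less than $\alpha$ satisfies
$$|f(b)-P(b)|\le L|b-a|^\alpha\qquad\text{for }|b-a|\le1. \tag{3.1}$$
The *global class* is $\mathcal H(\alpha,L)=\bigcap_{a\in\mathbb R^2}\mathcal F(a,\alpha,L)$.

Every class considered in [16] is contained in a local class. We impose no condition on the Fourier transform or the moments of $f$. For known $\alpha$, the rate of [16] holds for both of our classes.

**Proposition 3.1.** *Under Assumption 1, the minimax squared risk for estimating $f(a)$ has order $n^{-2r(\alpha)}$, both over $\mathcal F(a,\alpha,L)$ and over $\mathcal H(\alpha,L)$.*

Over the global classes, both logarithmic factors of [16] can be removed at once.

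**Theorem 3.1.** *Under Assumption 1, for all $\alpha,L>0$,*
$$\sup_{f\in\mathcal H(\alpha,L)}\mathbb E_f\Big[\sup_{a\in\mathbb R^2}\big|\hat f(a;3\Lambda)-f(a)\big|^2\Big]=O\big(n^{-2r(\alpha)}\big).$$

Over the local classes this is impossible, even at a single point.

**Theorem 3.2.** *Let Assumption 1 hold, and fix $a\in\mathbb R^2$ and $L>0$.*

*(a) For every $\alpha>0$,*
$$\sup_{f\in\mathcal F(a,\alpha,L)}\mathbb E_f\big|\hat f(a;6\Lambda^*)-f(a)\big|^2=O\big((\log n/n)^{2r(\alpha)}\big).$$

*(b) Let $0<s<\alpha$ and $\eta>0$. If estimators $\hat T_n$ of $f(a)$ have maximal squared risk $O(n^{-2r(s)-\eta})$ over $\mathcal F(a,\alpha,L)$, then*
$$\liminf_{n\to\infty}\,(n/\log n)^{2r(s)}\sup_{f\in\mathcal H(s,L)}\mathbb E_f|\hat T_n-f(a)|^2>0 .$$

Since $\mathcal H(s,L)\subset\mathcal F(a,s,L)$, the exact price of adaptation over the local classes is $(\log n)^{2r(\alpha)}$. Its exponent is smaller than the one in [16] by the factor $2/(\beta+1)$. The densities used for part (b) also satisfy the Fourier condition of [16].

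## 4. Adaptation of confidence bands

### 4.1. Construction and upper bound

Fix $s,L>0$. We want a band that covers every $f\in\mathcal H(s,L)$ and is narrower when $f$ is smoother. As in the multiscale approach of [9, 8], we take the envelope of all densities in the model that fit a family of counts.

For $T=2^i\le n$, $i\in\mathbb N_0$, divide $[-T,T)$ into $m$ half-open cells of equal length. Let $m_T$ be the largest $m$ for which every cell contains a design point, with $m_T=0$ if there is no such $m$. From each of these $m_T$ cells take the design point of smallest index, and call the resulting index set $\mathcal J_T$.

Let $\mathcal Q$ be the family of parallelograms $\{(x,y):x\in I,\ y-a_1x\in J\}$, where $I,J$ are bounded intervals and $a_1\in\mathbb R$. For $Q\in\mathcal Q$ and a density $g$, the observed and expected counts are
$$N_T(Q)=\sum_{j\in\mathcal J_T}\mathbf 1_Q(X_j,Y_j),\qquad \bar N_T(Q;g)=\sum_{j\in\mathcal J_T}\int\mathbf 1_Q(X_j,b_0+b_1X_j)\,g(b)\,db .$$
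With $t_n=2+(18\log 2n)^{1/2}$, define
$$\mathcal C_n=\Big\{g\in\mathcal H(s,L):\ \big|N_T(Q)^{1/2}-\bar N_T(Q;g)^{1/2}\big|\le t_n\ \text{ for all }T\text{ and }Q\Big\},$$
$$I_n(a)=\Big[\inf_{g\in\mathcal C_n}g(a),\ \sup_{g\in\mathcal C_n}g(a)\Big].$$
If $\mathcal C_n$ is empty, put $I_n(a)=\{0\}$. The construction uses neither $\alpha$ nor $f_X$.

**Theorem 4.1.** *For every design distribution and every $f\in\mathcal H(s,L)$,*
$$\mathbb P_f\big(f(a)\in I_n(a)\text{ for all }a\in\mathbb R^2\big)\ge1-n^{-2}.$$
*Under Assumption 1, for every $\alpha\ge s$ and $\eta>0$,*
$$\sup_{f\in\mathcal H(s,L)\cap\mathcal H(\alpha,L)}\mathbb E_f\Big[\sup_{a\in\mathbb R^2}|I_n(a)|\Big]=O\big(n^{-r(s,\alpha)+\eta}\big).$$
*If $\beta<\alpha+1-1/(\alpha+2)$, the right side can be replaced by $O\big(((\log n)^3/n)^{r(s,\alpha)}\big)$.*

For example, let $X_j$ have a Student distribution with six degrees of freedom, so that $\beta=5$, and take $s=1$. Up to factors $n^{o(1)}$, the worst-case width is $n^{-1/18}$, and it drops to $n^{-1/16}$ for $\alpha=2$.

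### 4.2. Lower bounds

The exponent cannot be improved, even for an interval at one point and with $f_X$ known.

**Theorem 4.2.** *Let Assumption 1 hold, and fix $a\in\mathbb R^2$, $0<s<\alpha$ and $L>0$. Let $\hat I_n$ be intervals based on the data such that $\mathbb P_f(f(a)\in\hat I_n)\ge3/4$ for all $f\in\mathcal H(s,L)$. Then, for some $c>0$ and all large $n$,*
$$\sup_{f\in\mathcal H(s,L)\cap\mathcal H(\alpha,L)}\mathbb E_f|\hat I_n|\ge c\,n^{-r(s,\alpha)}, \tag{4.1}$$
$$\sup_{f\in\mathcal H(s,L)\cap\mathcal F(a,\alpha,L)}\mathbb E_f|\hat I_n|\ge c\,n^{-r(s)}. \tag{4.2}$$

The two terms of the maximum in (1.2) come from two ways of roughening a smooth needle. The first adds a narrow oscillation inside it. The second compresses a fixed share of its mass into a much thinner needle. We do not determine the factor $n^{o(1)}$ between Theorems 4.1 and 4.2, and we do not address the computation of the band.

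*Bounded slope densities.* Apart from the bias bound at the point of estimation, the proofs of Theorems 3.1 and 4.1 use $\alpha$-smoothness only through the inequality
$$\mathbb P(A\in I\times J)\le C\,|I|^{1/(\alpha+1)}|J|\qquad\text{for all bounded intervals }I,J. \tag{4.3}$$
If both $f$ and the marginal density of $A_1$ are bounded, the left side is at most $C\min(|I|,1)|J|$, so (4.3) holds for every $\alpha$. For such $f\in\mathcal F(a,\alpha,L)$, the estimator $\hat f(a;3\Lambda)$ therefore has squared risk $O(n^{-2r(\alpha)})$. For such $f\in\mathcal H(s,L)$, letting $\alpha\to\infty$ shows that the expected width of the band is at most $n^{-s/(s(\beta+1)+\beta+2)+o(1)}$, with no additional smoothness.

## 5. Proofs

Except in the coverage statement, $n$ is sufficiently large. We write
$$\gamma=\beta+1>2,\qquad \delta=n^{-1/\gamma},\qquad \rho=\frac1{\alpha+1},\qquad \kappa=\frac1{\alpha+2}.$$
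Then $(1+\rho)(1-\kappa)=1$, $\rho(1-\kappa)=\kappa$ and $\delta^{1-2\kappa}=\delta^{\alpha\kappa}=n^{-r(\alpha)}$. Let $d(z)$ be the distance from $z$ to $\pi/2$ in $\mathbb T$. By Assumption 1, the density of $Z_j$ lies between $c\,d(z)^\beta$ and $C\,d(z)^\beta$, and $\mathbb P(|X_j|>T)\le CT^{-\gamma}$. Three auxiliary lemmas are proved in Section 5.3.

Let $k$ be the Schwartz function on $\mathbb R$ with $k^{ft}=\chi$, and let $\varphi$ be the probability density proportional to $k(\cdot/2)^2$. Then $\varphi$ is even and positive on $[-1,1]$, and $\varphi^{ft}$ is supported in $[-1,1]$. Since both functions decay rapidly,
$$|\varphi*k_\lambda(u)|\le C\lambda^{-1}(1+|u|/\lambda)^{-2}\qquad\text{uniformly in }\lambda\ge1. \tag{5.1}$$

The polynomial in (3.1) is bounded by $2L$ on the unit disc around $a$. Its coefficients in powers of $b-a$ are therefore bounded, and (3.1) extends to all $b$ with $C$ in place of $L$. The kernels $\tilde K$ and $k\otimes k$ reproduce polynomials. Hence, for $f\in\mathcal F(a,\alpha,L)$ and $0<h\le h'\le2h$,
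$$|\tilde f_h(a)-f(a)|+|f*(k_{h'}\otimes k_h)(a)-f(a)|\le Ch^\alpha. \tag{5.2}$$

### 5.1. Proofs for Section 3

For $0\le\theta\le\pi/4$ put
$$S_\theta(a,v)=\sum_{j:\,d(Z_j)\ge\theta}\Delta_j\mathbf 1\{\operatorname{dist}(a,\ell_j)\le v\},\qquad \bar S_\theta(a,v)=\int_{d\ge\theta}\mathbb P\big(|(A-a)\cdot e_z|\le v\big)\,dz,$$
$$D_\theta(v)=\sup_{a\in\mathbb R^2,\ 0\le v'\le v}|S_\theta(a,v')-\bar S_\theta(a,v')|,\qquad D_\theta=\sup_vD_\theta(v).$$
Let $\Lambda_\theta^2$ be the sum of the squared lengths of the gaps that meet $\{d\ge\theta\}$, so that $\Lambda_0=\Lambda$. Since $K(u)=-\int_{|u|}^\infty K'$,
$$\hat f_h(a)-\tilde f_h(a)=-\int_0^\infty h^{-3}K'(v/h)\,\big(S_0(a,v)-\bar S_0(a,v)\big)\,dv. \tag{5.3}$$

**Proof of Proposition 3.1.** By (5.2) and (5.3), $|\hat f_h(a)-f(a)|\le c_KD_0h^{-2}+Ch^\alpha$. Lemmas 5.2 and 5.3 give $\|D_0\|_2\le C\delta$, and the choice $h=\delta^\kappa$ proves the upper bound.

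The following reductions and notation serve for all our lower bounds. We may take $a=0$, on replacing $Y_j$ by $Y_j-a_0-a_1X_j$. It also suffices to construct hypotheses for some constant $L_0$ in place of $L$, where $L_0$ does not depend on $n$ or $f_X$. Indeed, for $M\ge1$, passing from $f$ to $M^{-1}f(b_0/M,b_1)$ divides this constant by $M$. The new data $(X_j/M,Y_j/M)$ follow model (1.1) with density $f$, and only $c_X$ and $C_X$ have changed.

Membership in the classes is checked by Taylor's formula. If $h\le1$ and each derivative of $\Psi$ is bounded uniformly in $n$, then $\epsilon\Psi(b_0,b_1/h)$ satisfies (3.1) with exponent $s$ and constant $C\epsilon h^{-s}$ at every point.

Let $q$ be the standard Cauchy density. We use that
$$(h/w)\,q_h\le q_w\qquad\text{for }0<h\le w, \tag{5.4}$$
and that $A_0+A_1x$ has density $q_{R+h|x|}$ when $A$ has density $q_R\otimes q_h$.

Our basic perturbation is a version of the one in [16]. Put $\psi(u)=\varphi(u)\cos2u$ and $p_{R,h}=\varphi_R\otimes\psi_h$. Then $|p_{R,h}|\le Cq_R\otimes q_h$ and $p_{R,h}(0)=\varphi(0)^2/(Rh)$. Since $\psi^{ft}$ vanishes on $[-1,1]$,
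$$p_{R,h}^{ft}(t,tx)=\varphi^{ft}(Rt)\,\psi^{ft}(htx)=0\qquad\text{for all }t\in\mathbb R,\ |x|\le R/h. \tag{5.5}$$
Thus $p_{R,h}$ integrates to zero, and adding a multiple of it to a density leaves the law of $Y_j$ given $X_j=x$ unchanged for $|x|\le R/h$.

Now fix $s\le\alpha$. For small $h$ let $R=h^{-s-1}$ and $T=R/h=h^{-s-2}$, and define
$$f_0(b)=\tfrac12\big(1-\chi(b_0/2)\big)q_R(b_0)q_h(b_1)+\pi_0\,q(b_0)q(b_1),\qquad f_1=f_0+c\,p_{R,h}, \tag{5.6}$$
where $\pi_0\in[1/2,1]$ normalizes $f_0$. For $|b_0|\le2$, (5.4) gives $q_R\otimes q_h\le C(Rh)^{-1}q\otimes q$, and $Rh\ge1$. Hence $q_R\otimes q_h\le Cf_0$ everywhere, and $|f_1-f_0|\le f_0$ if $c$ is small. Both functions are therefore densities, and both belong to $\mathcal H(s,L_0)$. Moreover $f_0\in\mathcal F(0,\alpha,L_0)$, because $f_0=\pi_0\,q\otimes q$ on the unit disc.

The likelihood ratio of one observation lies in $[0,2]$ and equals $1$ when $|X_j|\le T$. The laws $\mathbb P_0,\mathbb P_1$ of the sample thus satisfy
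$$\mathbb E_0\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\le\exp(C_1nT^{-\gamma}),\qquad\text{while}\qquad f_1(0)-f_0(0)\asymp T^{-s/(s+2)}. \tag{5.7}$$
If $nT^{-\gamma}$ is a small constant, the total variation distance is at most $1/4$ and the separation has order $n^{-r(s)}$. For $s=\alpha$, the two-point method [21, Chapter 2] gives the lower bound. $\square$

The Fourier condition of [16] is a bound on $\int\operatorname{ess\,sup}_{\xi_1}|\nabla f^{ft}(\xi)|\,d\xi_0$. The densities (5.6) satisfy it uniformly in $h$. They are sums of at most four products $u\otimes v$ for which $u^{ft}$ and its derivative are bounded in $L^1(\mathbb R)$, while $v^{ft}$ and its derivative are bounded in $L^\infty(\mathbb R)$.

**Proof of Theorem 3.1.** *Step 1: an oracle inequality.* Let $\Theta$ be any threshold, and suppose that $\Xi\ge0$ satisfies
$$|\hat f_h(a)-\tilde f_h(a)|\le V(h)+\Xi\qquad\text{for all }h\in\mathcal G. \tag{5.8}$$
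Then (5.2) gives $B(a,h)\le2\Xi+Ch^\alpha$. If $\hat h\le h$, then
$$|\hat f_{\hat h}(a)-\hat f_h(a)|\le B(a,h)+2V(\hat h)\le2B(a,h)+2V(h).$$
If $\hat h>h$, the same difference is at most $B(a,\hat h)+2V(h)\le B(a,h)+4V(h)$. In both cases
$$|\hat f(a;\Theta)-f(a)|\le C\big(h^\alpha+\Theta h^{-2}+\Xi\big)\qquad\text{for all }h\in\mathcal G. \tag{5.9}$$

Take $\Theta=3\Lambda$ and put $H(v)=(D_0(v)-3\Lambda)_+$. By (5.3), the decay of $K'$ and the monotonicity of $H$,
$$|\hat f_h(a)-\tilde f_h(a)|\le V(h)+C\int_0^\infty\frac{H(v)}{\max(h,v)^3}\,dv\le V(h)+C\int_h^\infty\frac{H(v)}{v^3}\,dv .$$
So (5.8) holds for all $a$ simultaneously with $\Xi=C\int_{1/n}^\infty v^{-3}H(v)\,dv$. We shall prove
$$\|H(v)\|_2\le C\delta\min\big\{1,(v/\delta^\kappa)^{17/8}\big\},\qquad v\ge1/n. \tag{5.10}$$
Since $17/8>2$, Minkowski's inequality then gives $\|\Xi\|_2\le C\delta^{1-2\kappa}$. The theorem follows from (5.9) with $h\asymp\delta^\kappa$ and the bound $\|\Lambda\|_2\le C\delta$.

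For $v\ge\delta^\kappa$, (5.10) follows from $\|D_0\|_2\le C\delta$. So let $v=\eta\delta^\kappa\ge1/n$ with $\eta\le1$, and set
$$M=\eta^{-1/(14\gamma)},\qquad \theta=M\delta .$$
As $\eta\ge1/n$, we have $\delta\le\theta\le n^{-13/(14\gamma)}\le\pi/4$.

*Step 2: seven extreme lines rarely meet a common small disc.* Let $E$ be the event that some disc of radius $v$, anywhere in the plane, meets seven lines $\ell_j$ with $d(Z_j)<\theta$.

Suppose that $E$ occurs, and let $a$ be the centre of such a disc. Orient the unit normals of the seven lines so that they lie within angle $\theta$ of $(0,1)$. Let $i,i'$ index the two outermost normals, and let $a^*$ be the intersection point of $\ell_i$ and $\ell_{i'}$. These two normals enclose an angle of at most $\pi/2$, so each of the other five is a linear combination of them with coefficients in $[0,1]$.

Both $|(a-a^*)\cdot e_{Z_i}|$ and $|(a-a^*)\cdot e_{Z_{i'}}|$ are at most $v$. The other five indices therefore satisfy $|(a-a^*)\cdot e_{Z_j}|\le2v$, and hence $\operatorname{dist}(a^*,\ell_j)\le3v$.

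For fixed $i,i'$, the point $a^*$ depends only on these two observations. Given them, (5.15) shows that any other observation satisfies $d(Z_j)<\theta$ and $\operatorname{dist}(a^*,\ell_j)\le3v$ with probability at most $Cv\theta^{\gamma-\kappa}$. A union bound over the seven indices yields
$$\mathbb P(E)\le C(n\theta^\gamma)^2(nv\theta^{\gamma-\kappa})^5\le CM^{7\gamma}\eta^5=C\eta^{9/2}.$$

*Step 3: the remaining lines.* Outside $E$, the Cauchy–Schwarz inequality gives $0\le S_0-S_\theta\le\sqrt6\,\Lambda$ at all $(a,v')$ with $v'\le v$. At the same arguments, (5.15) gives $0\le\bar S_0-\bar S_\theta\le Cv\theta^{1-\kappa}\le C\delta\eta^{1/2}$. Thus, outside $E$,
$$D_0(v)\le\sqrt6\,\Lambda+W,\qquad W=D_\theta+C\delta\eta^{1/2}.$$
By Lemmas 5.2 and 5.3, $\|W\|_p\le C_p\delta\eta^{c_0}$ for every $p\ge1$, where $c_0=(\beta-1)/(28\gamma)>0$. Consequently
$$\mathbb P(W>\Lambda/2)\le2^p\,\|W\|_{2p}^p\,\|1/\Lambda\|_{2p}^p\le C_p\eta^{c_0p}.$$
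Choose $p$ with $c_0p\ge9/2$. Since $\sqrt6+1/2<3$, we obtain $\mathbb P(H(v)>0)\le C\eta^{9/2}$. Hölder's inequality now gives
$$\mathbb E\,H(v)^2\le\|D_0\|_{36}^2\;\mathbb P(H(v)>0)^{17/18}\le C\delta^2\eta^{17/4},$$
which is (5.10). $\square$

**Proof of Theorem 3.2.** (a) Condition on the design, and let $J$ attain the minimum defining $\Lambda^*$. Note that $\max_j\Delta_j\le\Lambda^*$. By (5.3) and Lemma 5.3, the conditional mean of $\hat f_h(a)$ differs from $\tilde f_h(a)$ by at most $2c_Kh^{-2}\Lambda^*$.

The centred summands with $j\in J$ contribute at most $2c_Kh^{-2}\sum_{j\in J}\Delta_j$. By Hoeffding's inequality, the sum of the other centred summands exceeds $4c_Kh^{-2}(\log n\sum_{j\notin J}\Delta_j^2)^{1/2}$ in absolute value with probability at most $2n^{-8}$. Hence (5.8) holds for $\Theta=6\Lambda^*$ with some $\Xi\le2\pi c_Kn^2$ that is nonzero with probability at most $2n^{-7}$. In particular $\mathbb E\,\Xi^2=O(n^{-3})$.

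Put $\theta=(\log n/n)^{1/\gamma}$. The gaps contained in $\{d<\theta\}$ have total length at most $2\theta$, so $\Lambda^*\le2\theta+(\log n)^{1/2}\Lambda_\theta$. By Lemma 5.2,
$$\|\Lambda_\theta\|_2\le C\theta(\theta/\delta)^{-\gamma/2}=C\theta(\log n)^{-1/2}.$$
Thus $\|\Lambda^*\|_2\le C\theta$, and (5.9) with $h\asymp\theta^\kappa$ proves (a).

(b) We apply the constrained risk argument of [5] to the pair (5.6), with $T$ defined by $C_1nT^{-\gamma}=\eta\log n$. Since $f_0$ lies in the local class of order $\alpha$, (5.7) and the Cauchy–Schwarz inequality give
$$|\mathbb E_1\hat T_n-f_0(0)|^2\le n^\eta\,\mathbb E_0|\hat T_n-f_0(0)|^2=O(n^{-2r(s)}).$$
On the other hand, $f_1(0)-f_0(0)\asymp(\log n/n)^{r(s)}$. The bias of $\hat T_n$ at $f_1$ therefore has this larger order. $\square$

### 5.2. Proofs for Section 4

Throughout this section $\tau=1/s-1/\alpha$.

**Proof of Theorem 4.1.** *Step 1: coverage.* We use Vapnik's symmetrization for relative deviations (see [1]). Condition on the design and fix $T$. Let $N'_T$ be the counts of an independent copy of the responses at the same design points.

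For each $Q$, the variable $N'=N'_T(Q)$ has mean $\bar N=\bar N_T(Q;f)$ and variance at most $\bar N$. Hence $\mathbb E(\sqrt{N'}-\sqrt{\bar N})^2\le1$, and $|\sqrt{N'}-\sqrt{\bar N}|\le2$ with probability at least $3/4$. Writing $N=N_T(Q)$, we get
$$\mathbb P\Big(\sup_Q|\sqrt N-\sqrt{\bar N}|>t_n\Big)\le\tfrac43\,\mathbb P\Big(|N-N'|>(t_n-2)\sqrt{N+N'}\ \text{ for some }Q\Big).$$
Each $Q$ is the intersection of a vertical strip and two half-planes, so $\mathcal Q$ cuts at most $(2n)^6$ subsets out of the pooled sample. Swap the two responses at each design point independently with probability $1/2$. This preserves the joint law and the sums $N+N'$. By Hoeffding's inequality, the right side is at most $\frac83(2n)^6e^{-(t_n-2)^2/2}\le n^{-3}$. Summing over $T$ gives $\mathbb P(f\notin\mathcal C_n)\le n^{-2}$.

*Step 2: what the counts determine.* From now on $f\in\mathcal H(s,L)\cap\mathcal H(\alpha,L)$. If $[-T,T)$ is divided into $\lfloor nT^{-\gamma}/(\log n)^2\rfloor\ge1$ equal cells, each has probability at least $c(\log n)^2/n$. Outside an event of probability $O(n^{-2})$ we therefore have
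$$f\in\mathcal C_n\qquad\text{and}\qquad m_T\ge\lfloor nT^{-\gamma}/(\log n)^2\rfloor\quad\text{for all dyadic }T\le n .$$
The width of the band never exceeds $L$, so we may assume that both statements hold. It remains to bound $\sup_a|g(a)-f(a)|$ for an arbitrary $g\in\mathcal C_n$. The rest of the argument is deterministic.

Put $\bar\delta=((\log n)^3/n)^{1/\gamma}$ and
$$\langle g,\phi\rangle_{a,R,w}=\int g(b)\,\phi\Big(\frac{b_0-a_0}R,\frac{b_1-a_1}w\Big)\,db .$$
Call a Schwartz function $\phi$ *admissible* if $\phi^{ft}$ has compact support in $\{\xi_0\ne0\}$. We claim that for each admissible $\phi$, all $a$, and all $R,w>0$ with $1\le T:=R/w\le1/\bar\delta$,
$$|\langle g-f,\phi\rangle_{a,R,w}|\le C_\phi\big\{(wT^\kappa)^{1/2}(\bar\delta T)^{\gamma/2}+(\bar\delta T)^\gamma\big\}. \tag{5.11}$$

The family $\mathcal Q$ is invariant under $(x,y)\mapsto(x,y-a_0-a_1x)$, so we may take $a=0$. The function
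$$\Phi(x,y)=\frac1{(2\pi)^2}\int|t|\,\phi^{ft}(t,tx)\,e^{ity}\,dt$$
is Schwartz and vanishes for $|x|\ge M$, for some $M=M_\phi\ge1$. Fourier inversion gives
$$\phi(b_0/R,b_1/w)=\frac1T\int\Phi\Big(\frac xT,\frac{b_0+b_1x}R\Big)\,dx .$$
Let $T'\in[MT,2MT)$ be a power of two, and put $m=m_{T'}$. For large $n$ we have $T'\le n$, $m\ge1$ and $t_n^2/m\le C(\bar\delta T)^\gamma$.

The last integrand is the restriction of $\Phi$ to a line, so its total variation is bounded uniformly in $b$, $R$ and $T$. There is one point of $\mathcal J_{T'}$ in each cell, and hence
$$\Big|\phi(b_0/R,b_1/w)-\frac{2T'}{Tm}\sum_{j\in\mathcal J_{T'}}\Phi\Big(\frac{X_j}T,\frac{b_0+b_1X_j}R\Big)\Big|\le\frac Cm .$$
For $|u|\le M$, let $Q_{u,v}=[-MT,uT]\times[0,vR]$ if $v\ge0$, and $Q_{u,v}=[-MT,uT]\times[vR,0)$ if $v<0$. Then
$$\Phi(x/T,y/R)=\iint\mathbf 1_{Q_{u,v}}(x,y)\operatorname{sgn}(v)\,\partial_1\partial_2\Phi(u,v)\,du\,dv .$$
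Integration against $g-f$ yields
$$|\langle g-f,\phi\rangle_{0,R,w}|\le\frac Cm\Big(1+\iint\big|\bar N_{T'}(Q_{u,v};g)-\bar N_{T'}(Q_{u,v};f)\big|\,|\partial_1\partial_2\Phi(u,v)|\,du\,dv\Big).$$
Since $f,g\in\mathcal C_n$, the difference of expected counts is at most $4t_n\bar N_{T'}(Q_{u,v};f)^{1/2}+4t_n^2$.

For fixed $b$, the set $\{|x|\le T':|b_0+b_1x|\le|v|R\}$ is an interval. An interval of length $l$ contains at most $2+ml/(2T')$ of the selected design points. By (5.14),
$$\bar N_{T'}(Q_{u,v};f)\le2+\frac m{2T'}\int_{-T'}^{T'}\mathbb P\big(|A_0+A_1x|\le|v|R\big)\,dx\le2+Cm|v|\,wT^\kappa .$$
Inserting these bounds proves (5.11).

*Step 3: the competitor $g$ contains no heavy needle.* Fix $\Gamma'<2\gamma$ such that
$$\Gamma'\ge\gamma+1+\kappa\qquad\text{and}\qquad\Gamma'>\gamma(1+\rho).$$
We may take $\Gamma'$ arbitrarily close to $\Gamma$. If $\beta<\alpha+1-\kappa$, that is $\gamma\rho<1+\kappa$, we may take $\Gamma'=\Gamma$. Put $\nu=\gamma(1+\rho)/\Gamma'$, so that $\rho<\nu<1$, and define
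$$R_*=\bar\delta^{-(1-\kappa)},\qquad \mu(R)=(R/R_*)^\nu,\qquad w(R)=\mu(R)R^{-\rho}.$$
The function $w(\cdot)$ is increasing. For $1\le R\le R_*$ and $T=R/w(R)$ we have $T\ge1$ and
$$w(R)T^\kappa=\mu(R)^{1-\kappa},\qquad(\bar\delta T)^\gamma=\mu(R)^{\Gamma'-\gamma}\le\mu(R)^{1+\kappa}\le1 .$$
So for such $R$, and all $i\ge0$ with $2^{-i}R\ge w(R)$, (5.11) gives
$$|\langle g-f,\phi\rangle_{a,\,2^{-i}R,\,w(R)}|\le C_\phi\,2^{-i\gamma/2}\mu(R). \tag{5.12}$$

Let $F(R)$ be the supremum of $\int_{I\times J}g$ over all intervals with $|I|=R$ and $|J|=w(R)$. We claim that
$$F(R)\le C\mu(R)\qquad\text{for all }R\ge1. \tag{5.13}$$
For $R\ge R_*$ this holds with $C=1$. Let $1\le R\le R_*$, let $a$ be the centre of $I\times J$, and drop the subscripts $a,R,w(R)$.

For $\lambda\ge1$, the function $\phi=(\varphi-\varphi*k_\lambda)\otimes\varphi$ is admissible. Because $g$ is non-negative,
$$c\int_{I\times J}g\le\langle g,\varphi\otimes\varphi\rangle=\langle g-f,\phi\rangle+\langle f,\phi\rangle+\langle g,(\varphi*k_\lambda)\otimes\varphi\rangle .$$
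The first term is at most $C_\lambda\mu(R)$ by (5.12). For the second, tile the plane by $R\times w(R)$ rectangles. Then (4.3) gives the bound $C_\lambda R^\rho w(R)=C_\lambda\mu(R)$. For the third, tile the plane by $\lambda R\times w(R)$ rectangles. Each has $g$-mass at most $F(\lambda R)$, so (5.1) gives the bound $C\lambda^{-1}F(\lambda R)$. Altogether
$$F(R)\le C_\lambda\mu(R)+C_2\lambda^{-1}F(\lambda R),$$
where $C_2$ does not depend on $\lambda$.

The number $F^*=\sup_{R\ge1}F(R)/\mu(R)$ is finite, since $F\le1$. It satisfies $F^*\le\max\{1,\ C_\lambda+C_2\lambda^{\nu-1}F^*\}$. As $\nu<1$, we can fix $\lambda$ with $C_2\lambda^{\nu-1}\le1/2$, and (5.13) follows.

*Step 4: the width.* Define $\epsilon$ by
$$\epsilon^{\,1/r(\alpha)+\Gamma'\tau}=\bar\delta^\gamma=(\log n)^3/n,$$
and set $h=\epsilon^{1/s}$ and $R=\epsilon^{-1-1/\alpha}$. Then $R/R_*=\epsilon^{\tau/\nu}$. Hence $1\le R\le R_*$, $w(R)=h$ and $\mu(R)/(Rh)=\epsilon$.

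Let $R_i=2^{-i}R$, and choose $i_0$ with $h\le R_{i_0}<2h$. The function $\phi=(k-k_2)\otimes k$ is admissible, and telescoping gives
$$(g-f)*(k_{R_{i_0}}\otimes k_h)(a)=\frac{\langle g-f,k\otimes k\rangle_{a,R,h}}{Rh}+\sum_{i=1}^{i_0}\frac{\langle g-f,\phi\rangle_{a,R_i,h}}{R_ih}.$$
By tiling, (5.13) and (4.3), the first term is at most $C\epsilon$ in absolute value. By (5.12), the sum is at most $C\epsilon\sum_i2^{i(1-\gamma/2)}\le C\epsilon$, since $\gamma>2$. By (5.2) with exponent $s$, the left side differs from $g(a)-f(a)$ by at most $Ch^s=C\epsilon$.

Thus $\sup_a|g(a)-f(a)|\le C\epsilon$ for all $g\in\mathcal C_n$. The choices of $\Gamma'$ described in Step 3 give both bounds on the width. $\square$

**Proof of Theorem 4.2.** We use the reductions and notation from the proof of Proposition 3.1. Suppose that $f_0,f_1\in\mathcal H(s,L)$ and that the laws of the sample are within total variation distance $1/4$. Then $\hat I_n$ contains both $f_0(0)$ and $f_1(0)$ with $\mathbb P_0$-probability at least $1/4$. Hence
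$$\mathbb E_0|\hat I_n|\ge|f_1(0)-f_0(0)|/4 .$$
The pair (5.6), with $nT^{-\gamma}$ a small constant, proves (4.2).

For (4.1) we construct two further pairs. In both, $\epsilon\to0$ and $h=\epsilon^{1/s}$. The Taylor bound stated above shows in each case that $f_0\in\mathcal H(\alpha,L_0)$ and $f_0,f_1\in\mathcal H(s,L_0)$.

*Oscillation.* Put $w=\epsilon^{1/\alpha}$, $R=w^{-\alpha-1}$ and $T=R/h$. Put also $w'=T^{-\kappa}$ and $R'=w'T=(w')^{-\alpha-1}$. Then
$$T^{-1}=\epsilon^{1+2/\alpha+\tau},\qquad h/w=\epsilon^\tau,\qquad h/w'=\epsilon^{(1-\kappa)\tau}.$$
Define
$$f_0=\tfrac12\,q_R\otimes q_w+\tfrac12\,q_{R'}\otimes q_{w'},\qquad f_1=f_0+c\,(h/w)\,p_{R,h}.$$
By (5.4), the first component of $f_0$ makes $f_1$ non-negative for small $c$. Also $f_1(0)-f_0(0)\asymp1/(Rw)=\epsilon$.

The second component of $f_0$ masks the perturbation. By (5.4), the conditional density of $Y_j$ given $X_j=x$ under $f_0$ is at least
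$$\tfrac12q_{w'(T+|x|)}\ge\tfrac12(h/w')\,q_{h(T+|x|)}.$$
The two conditional densities differ by at most $C(h/w)\,q_{h(T+|x|)}$, and by (5.5) they agree for $|x|\le T$. The $\chi^2$-divergence of one observation is therefore at most
$$CT^{-\gamma}(h/w)^2(w'/h)=C\,\epsilon^{\,1/r(\alpha)+(\gamma+1+\kappa)\tau}.$$
If this is a small multiple of $1/n$, the total variation distance of the samples is at most $1/4$.

*Compression.* Put $R=h^{-s-1}$, $w=R^{-\rho}$ and $T=R/w$. Then $h/w\to0$ and $T^{-1}=\epsilon^{1+2/\alpha+(1+\rho)\tau}$. Define
$$f_0=q_R\otimes q_w,\qquad f_1=f_0+c\,\varphi_R\otimes(\varphi_h-\varphi_h*k_w).$$
We have $\varphi_h\ge0$, and $|\varphi_h*k_w|\le Cq_w$ by (5.1). So $f_1$ is a density for small $c$, and $f_1(0)-f_0(0)\asymp1/(Rh)=\epsilon$. Moreover
$$(f_1-f_0)^{ft}(t,tx)=c\,\varphi^{ft}(Rt)\,\varphi^{ft}(htx)\,\big(1-\chi(wtx)\big)$$
vanishes for all $t$ when $|x|\le T/2$. The total variation distance of the samples is thus at most
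$$n\,\mathbb P(|X_1|>T/2)\le Cn\,\epsilon^{\,1/r(\alpha)+\gamma(1+\rho)\tau}.$$

Since $\Gamma=\max\{\gamma+1+\kappa,\ \gamma(1+\rho)\}$, one of the two pairs permits the choice $\epsilon=c\,n^{-r(s,\alpha)}$. This proves (4.1). $\square$

### 5.3. Strips and spacings

**Lemma 5.1.** *Every $f\in\mathcal H(\alpha,L)$ satisfies (4.3). Moreover, (4.3) implies that for all $a\in\mathbb R^2$, all $T,w,v>0$ and $0<\theta\le\pi/4$,*
$$\int_{-T}^T\mathbb P\big(|A_0-a_0+(A_1-a_1)x|\le wT\big)\,dx\le C\,wT^{1+\kappa}, \tag{5.14}$$
$$\int_{d\le\theta}\mathbb P\big(|(A-a)\cdot e_z|\le v\big)\,dz\le C\,v\,\theta^{1-\kappa}. \tag{5.15}$$

*Proof.* Since $f$ integrates to one and $\tilde K$ is Schwartz, $\int|\tilde f_h(b_0,b_1)|\,db_0\le C/h$ for every $b_1$. Together with (5.2), this gives
$$\mathbb P(A\in I\times J)\le C|J|\,\big(h^{-1}+|I|h^\alpha\big).$$
The choice $h=|I|^{-\rho}$ proves (4.3).

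For (5.14), take $a=0$. Given $b$, let $i\ge0$ be the smallest integer with $|b_1|\le2^iw$. The set $\{|x|\le T:|b_0+b_1x|\le wT\}$ has length at most $4T2^{-i}$, and it is empty unless $|b_0|\le2^{i+1}wT$. By (4.3) and $\kappa(1+\rho)=\rho$, the integral is at most
$$CT\sum_{i\ge0}2^{-i}\min\big\{1,(2^iwT^\kappa)^{1+\rho}\big\}\le CT\cdot wT^\kappa .$$

For (5.15), substitute $x=\tan z$. Split $\{|x|\ge\cot\theta\}$ into the sets $\{T/2\le|x|<T\}$ with $T=2^i\cot\theta$, $i\ge1$. On such a set, $dz\le4T^{-2}dx$, and $|b\cdot e_z|\le v$ implies $|b_0+b_1x|\le2vT$. By (5.14) its contribution is at most $CvT^{\kappa-1}$. Summing over $i$ completes the proof. $\square$

The next lemma extends the spacing bounds of [16] to all moments.

**Lemma 5.2.** *Under Assumption 1, for every $p\ge1$ and $\delta\le\theta\le\pi/4$,*
$$\|\Lambda\|_p\le C_p\delta,\qquad\|1/\Lambda\|_p\le C_p/\delta,\qquad\|\Lambda_\theta\|_p\le C_p\,\delta\,(\theta/\delta)^{(1-\beta)/2}.$$

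*Proof.* Let $G(z)$ be the length of the gap containing $z$. Consider an arc of length $u\le\pi/2$ with endpoint $z$. On at least half of it, $d\ge\max(d(z),u)/8$, so its design probability is at least $cu\max(d(z),u)^\beta$. If $G(z)>2u$, one of the two open arcs of this kind contains no design point. Hence
$$\mathbb P(G(z)>2u)\le2\exp\big(-cnu\max(d(z),u)^\beta\big),$$
and integration gives $\|G(z)\|_p\le C_p\delta\min\{1,(\delta/d(z))^\beta\}$ for every $p\ge1$. Now
$$\Lambda^2=\int_{\mathbb T}G(z)\,dz,\qquad\Lambda_\theta^2\le\int_{d\ge\theta}G(z)\,dz+G(\pi/2-\theta)^2+G(\pi/2+\theta)^2 .$$
Minkowski's inequality and $\beta>1$ yield the first and third bounds.

The number $N$ of design points in $\{d<\delta\}$ is binomial with bounded mean, so each of its moments is bounded. This arc has length $2\delta$ and is covered by at most $N+1$ gaps. Thus $\Lambda\ge2\delta/(N+1)$, which gives the second bound. $\square$

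**Lemma 5.3.** *For every density $f$ and all $a$ and $v$,*
$$\big|\mathbb E[S_0(a,v)\mid Z_1,\dots,Z_n]-\bar S_0(a,v)\big|\le2\max_j\Delta_j .$$
*Furthermore, $\|D_\theta\|_p\le C_p\|\Lambda_\theta\|_p$ for all $p\ge1$ and $0\le\theta\le\pi/4$.*

*Proof.* For an arc $I\subset\mathbb T$,
$$\sum_j\Delta_j\mathbf 1_I(Z_j)-|I|=\sum_j\int_{Z_j}^{Z_j+\Delta_j}\big(\mathbf 1_I(Z_j)-\mathbf 1_I(z)\big)\,dz .$$
At most two gaps contribute to the right side, and they meet $I$. For fixed $b$, the set $\{z:|(b-a)\cdot e_z|\le v\}$ is an arc, and its intersection with $\{d\ge\theta\}$ consists of at most two arcs. Integrating against $f(b)\,db$ proves the first claim. It also shows that the conditional mean of $S_\theta(a,v)$ is within $4\Lambda_\theta$ of $\bar S_\theta(a,v)$.

For the centred part we use a standard maximal inequality. If $W_1,\dots,W_n$ are independent, $c_1,\dots,c_n$ are real numbers and $\mathcal S$ is a Vapnik–Chervonenkis (VC) class, then
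$$\Big\|\sup_{S\in\mathcal S}\Big|\sum_jc_j\big(\mathbf 1_S(W_j)-\mathbb P(W_j\in S)\big)\Big|\,\Big\|_p\le C\Big(\sum_jc_j^2\Big)^{1/2},$$
where $C$ depends only on $p$ and the VC index. To see this, symmetrize [22, Lemma 2.3.6] and divide by $(\sum_jc_j^2)^{1/2}$. The resulting Rademacher process is sub-Gaussian for the $L^2$-metric of the probability measure with weights proportional to $c_j^2$ at the $W_j$. The covering numbers of $\mathcal S$ are polynomial uniformly over probability measures [22, Theorem 2.6.4], and the entropy bound [22, Corollary 2.2.5] gives the inequality.

Apply it conditionally on the design, with $W_j=(U_j,e_{Z_j})$ and $c_j=\Delta_j\mathbf 1\{d(Z_j)\ge\theta\}$. The sets $\{(u,e)\in\mathbb R^3:|u-a\cdot e|\le v\}$ are intersections of two half-spaces, so they form a VC class. Since $\sum_jc_j^2\le\Lambda_\theta^2$, the second claim follows. $\square$
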